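# Short proofs and corrections for the smoothed discrepancy principle in RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averyanov and Celisse announced a minimax rate and an oracle inequality with remainder $O(1/n)$ for kernel gradient descent and ridge regression stopped by a smoothed discrepancy principle. Their smoothing parameter $\theta$ equals the exponent $s$ in the eigenvalue decay $i^{-1/s}$. We show that both statements are false for this choice, and we give short, self-contained proofs of corrected ones. For gradient descent, the rate holds for $s<\theta\le1$ under source and effective dimension conditions. The oracle inequality holds for $s/2<\theta<s$ under Gaussian noise and two-sided decay of the Gram eigenvalues. If the noise variance is constant and known, changing one term of the threshold restores both conclusions at $\theta=s$. For ridge regression, the rate needs a cap on the smoothness and the oracle inequality needs a larger bias term.

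**Keywords.** Non-parametric regression, kernels, early stopping, oracle inequalities.

**Résumé.** Nous montrons que deux énoncés d'Averyanov et Celisse sur le principe de discrépance lissé sont faux pour le paramètre de lissage proposé. Nous démontrons de façon élémentaire des versions corrigées, en modifiant ce paramètre ou le seuil d'arrêt. La régression ridge demande des restrictions supplémentaires, dues à la saturation.

**Mots-clés.** Régression non paramétrique, noyaux, arrêt prématuré, inégalités oracle.

## 1 Introduction

An iterative least-squares method in a reproducing kernel Hilbert space (RKHS) eventually fits the noise, so it must be stopped early. The discrepancy principle stops it when the residual reaches the noise level [2]. Averyanov and Celisse [1] weight the residual by a power $\theta$ of the Gram matrix, a device going back to [3]. They state two results for polynomial decay kernels: an $L_2$ rate [1, Theorem 3.2] and an oracle inequality [1, Theorem 3.3]. Their paper contains no proofs.

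Related results have been proved in three ways. The first controls deviations of the stopping time. The closest work of this kind is that of Stankewitz [4] on truncated SVD. It identifies the window $s/2<\theta<s$ and the logarithmic loss at $\theta=s$, by bounding both tails of the stopping time and comparing three oracle indices. Celisse and Wahl [5] use deviation inequalities and a change of norm for a different smoothing, which Nguyen and Mücke [6] develop into a multi-scale adaptive rule. The second way uses localized Rademacher complexities, and gives the in-sample minimax bounds of [7]. The third uses concentration of operators, as Blanchard and Krämer [8] do for conjugate gradient with $\theta=1$.

The two theorems of [1] cannot be proved as stated, because they are false. We prove corrected versions by a more direct route, with two simplifications.

- One integration in time shows that the centred residual is comparable to the smoothed bias at all times simultaneously, up to $O(1/n)$. This removes the need for a lower-tail bound on the stopping time.
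- One scalar inequality transfers both the $L_2$ norm and the source condition to the empirical operator. It covers every smoothness and sample size, without operator monotonicity or operator Bernstein inequalities.

The probabilistic tools in the positive results are second moments and one Gaussian Chernoff bound. Reading the residual as a bias estimate is an idea of [2, 4]. Splitting the spectrum at the regularization level, and the saturation of ridge regression, are classical [9]. The weighted Hilbert–Schmidt norm is the one used in [8, 10], and computing it in two eigenbases is the elementary case of double operator integrals [11].

Section 2 fixes the framework, Section 3 states and proves the results, and Section 4 gives the counterexamples.

## 2 Statistical framework

We observe $y_j=f^*(x_j)+\varepsilon_j$, $j=1,\dots,n$. Given the design, the $\varepsilon_j$ are independent and centred. The function $f^*$ lies in a separable RKHS $\mathcal H$ with bounded measurable kernel, rescaled so that $\mathbb K(x,x)\le1$. Norms without a subscript refer to $\mathcal H$.

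Let $\hat\mu_1\ge\dots\ge\hat\mu_r>0$ be the nonzero eigenvalues of $(\mathbb K(x_j,x_l)/n)_{j,l}$, with orthonormal eigenvectors $u_i$. Note that $\sum\hat\mu_i\le1$. Write $z_i=g_i+\xi_i$ for the inner products of $u_i/\sqrt n$ with $(y_j)=(f^*(x_j))+(\varepsilon_j)$.

The operator $\Sigma_n=\frac1n\sum_j\mathbb K_{x_j}\otimes\mathbb K_{x_j}$ has the same nonzero eigenvalues. Its corresponding unit eigenvectors $e_i$ satisfy $\langle f^*,e_i\rangle=g_i/\sqrt{\hat\mu_i}$, and the empirical norm is $\|f\|_n=\|\Sigma_n^{1/2}f\|$. For a random design put $\Sigma=\mathbb E\Sigma_n$, so that $\|f\|_{L_2}=\|\Sigma^{1/2}f\|$.

For real $t\ge0$ the estimator is $f^t=\sum_i\gamma_i(t)z_i\hat\mu_i^{-1/2}e_i$, where $q_i=1-\gamma_i$ is one of two filters:

- gradient descent (GD): $q_i(t)=(1-\alpha\hat\mu_i)^t$, with $0<\alpha<1$;
- kernel ridge regression (KRR): $q_i(t)=(1+\alpha t\hat\mu_i)^{-1}$, with $\alpha>0$.

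The exponential parameterization of KRR in [1] is a change of time and gives the same stopped estimators.

The signs $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters, never on $n$ or on time. Since $-\log(1-\alpha\hat\mu_i)\asymp\hat\mu_i$, both filters satisfy

$$\gamma_i\asymp1\wedge t\hat\mu_i,\qquad q_i\le\frac1{1+\alpha t\hat\mu_i},\qquad 0\le-\partial_tq_i^2\lesssim\frac{\hat\mu_i}{(1+t\hat\mu_i)^3},\tag{1}$$

and $q_i\gtrsim1$ when $t\hat\mu_i\lesssim1$. Hence, for $\theta\in[0,1]$,

$$(t\hat\mu_i)^\theta q_i^2\lesssim\min\{(1\wedge t\hat\mu_i)^\theta,\ q_i^{2-\theta}\}.\tag{2}$$

Fix $s\in(0,1)$. The decay assumptions below will imply

$$\mathbb E\,\#\{i:\hat\mu_i\ge u\}\lesssim u^{-s},\qquad u>0.\tag{P}$$

Put $d_a(t)=\sum_i(1\wedge t\hat\mu_i)^a$. Under (P), for $a>s$,

$$\mathbb Ed_a(t)=\int_0^1\mathbb E\,\#\{i:\hat\mu_i\ge v^{1/a}/t\}\,dv\lesssim t^s.\tag{3}$$

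## 3 Main results

### 3.1 Stopping rule definitions

The smoothed residual and the smoothed bias are

$$R_{\theta,t}=\sum_i\hat\mu_i^\theta q_i^2z_i^2,\qquad B^2_{\theta,t}=\sum_i\hat\mu_i^\theta q_i^2g_i^2 .$$

When the noise has constant variance $\sigma^2$, we also set

$$\beta_{\theta,t}=\frac{\sigma^2}n\sum_i\hat\mu_i^\theta q_i^2,\qquad V_{\theta,t}=\frac{\sigma^2}n\sum_i\hat\mu_i^\theta\gamma_i^2 .$$

We omit the index $\theta$ when it is $0$. Thus $B_t^2+V_t$ is the fixed-design risk of $f^t$. Given $A>0$ and a smoothness $\nu\ge1/2$, consider

$$\begin{aligned}
\hat t_o&=\inf\{t>0:R_{\theta,t}\le A\,n^{-(2\nu+\theta)/(2\nu+s)}\},\\
\hat t&=\inf\{t>0:R_{\theta,t}\le\beta_{\theta,t}+V_{\theta,t}\},\\
\tilde t&=\inf\{t>0:R_{s,t}\le\beta_{s,t}+A/n\}.
\end{aligned}$$

The first two are the rules of [1]. The third takes one term from each, with $\theta=s$. All are finite, and by continuity the defining inequality holds at the stopping time.

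We correct two evident misprints in [1, Theorem 3.2]. The exponent in $\hat t_o$ is printed without its minus sign, although the text describes an $O(1/n)$ threshold. The element $w$ below is measured there in $L_2$, whereas the stated rate corresponds to the $\mathcal H$ norm, as in [8]. Our counterexample applies under either reading.

### 3.2 Polynomial decay kernels

**Theorem 3.1 (rate).** *Let the sample be i.i.d., $\nu\ge1/2$ and $\delta\in(0,1)$. Assume that*

- *$f^*=\Sigma^{\nu-1/2}w$ with $\|w\|\le\rho$;*
- *$\mathcal N(\lambda):=\operatorname{tr}\,\Sigma(\Sigma+\lambda)^{-1}\le D^2\lambda^{-s}$ for $0<\lambda\le1$;*
- *$\mathbb E[\varepsilon^4\mid x]\le4M^4$, which holds if $|y|\le M$ or if the noise is Gaussian with $\sigma\le M$.*

*Consider either of the following cases:*

*(a) $\tau=\hat t_o$ and $s<\theta\le1$;*

*(b) $\tau=\tilde t$, $\theta=s$ and $\mathbb E[\varepsilon^2\mid x]=\sigma^2$.*

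*For KRR assume also $2\nu+\theta\le2$. Then, for all $A\ge A_0$ and $n\ge1$, with probability at least $1-\delta$,*

$$\|f^\tau-f^*\|_{L_2}\le C\,n^{-\nu/(2\nu+s)}.$$

*Here $A_0$ depends only on $\rho,D,M,\nu,s,\theta,\alpha,\delta$, and $C$ only on these and $A$.*

This is the minimax rate under two-sided eigenvalue decay (see [8, 10]). For the second theorem put $\bar B_t^2=\sum_iq_i(t)^{2-\theta}g_i^2$.

**Theorem 3.2 (oracle inequality).** *Let the design be fixed, the noise be $N(0,\sigma^2)$ with $\sigma>0$, and $\hat\mu_i\asymp i^{-1/s}$ for $i\le r$. Let $\tau=\hat t$ with $s/2<\theta<s$, or $\tau=\tilde t$ with $\theta=s$ and any $A>0$. Then, for both filters,*

$$\mathbb E\|f^\tau-f^*\|_n^2\le C\inf_{t>0}\,(\bar B_t^2+V_t)+\frac Cn.\tag{4}$$

*For GD, moreover,*

$$\mathbb E\|f^\tau-f^*\|_n^2\le4C\inf_{t>0}\mathbb E\|f^t-f^*\|_n^2+\frac Cn.\tag{5}$$

*The constant $C$ depends only on $s,\theta,\alpha,\sigma,A$ and the decay constants, not on $n$ or $f^*$. For $\tau=\hat t$ and $\theta=s$, the same bounds hold with $C\log(en)$ in place of $C$.*

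Inequality (5) is the conclusion of [1, Theorem 3.3]. For KRR, $\bar B_t^2\le\|f^*\|^2/(\alpha t)$, so (4) still gives the rate $n^{-1/(1+s)}$ on balls of $\mathcal H$. The decay assumption holds with $s=1/2$ in the simulations of [1], where $\hat\mu_i^{-1/2}=2n\sin\frac{(2i-1)\pi}{4n+2}$.

### 3.3 Two lemmas

For $T>0$ let $\Pi$ be the spectral projector of $\Sigma_n$ on $[0,1/T)$, and put $\Xi_a=\sum_i(1\wedge T\hat\mu_i)^a\xi_i^2$.

**Lemma 3.3.** *For $\eta\in\{0,1/T\}$ and all $t\ge0$,*

$$\|(\Sigma_n+\eta)^{1/2}(f^t-f^*)\|^2\lesssim T^\theta\min(B^2_{\theta,t},R_{\theta,t})+\|(\Sigma_n+\eta)^{1/2}\Pi f^*\|^2+(1+t/T)^2\,\Xi_1.$$

*Proof.* The direction $e_i$ contributes $(1+\eta/\hat\mu_i)(\gamma_i\xi_i-q_ig_i)^2$. By (1),

$$(1+\eta/\hat\mu_i)\gamma_i^2\lesssim(1+t/T)^2(1\wedge T\hat\mu_i),$$

so the noise is bounded by the last term. The middle term bounds the bias in the directions with $T\hat\mu_i<1$, together with the contribution of $\ker\Sigma_n$. In the other directions $1+\eta/\hat\mu_i\le2$ and $1\le(T\hat\mu_i)^\theta$. There, $\sum q_i^2g_i^2$ is at most $T^\theta B^2_{\theta,t}$. Since $g_i=z_i-\xi_i$, it is also at most $2T^\theta R_{\theta,t}+2\Xi_1$. ∎

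**Lemma 3.4.** *Assume (P) and $s/2<\theta\le1$. Suppose that, given the design, the noise has variance $\sigma^2$ and bounded fourth moments. Then there is a random variable $U\ge0$ with $\mathbb EU\lesssim1/n$ such that*

$$|R_{\theta,t}-\beta_{\theta,t}-B^2_{\theta,t}|\le\tfrac12B^2_{\theta,t}+U\qquad\text{for all }t\ge0.$$

*Proof.* Put $a_i(v)=-\hat\mu_i^\theta\,\partial_vq_i^2(v)\ge0$ and

$$b=\sum a_ig_i^2,\qquad Q=\sum a_i(\xi_i^2-\sigma^2/n),\qquad\Lambda=2\sum a_ig_i\xi_i.$$

Then $B^2_{\theta,t}=\int_t^\infty b\,dv$ and $R_{\theta,t}-\beta_{\theta,t}-B^2_{\theta,t}=\int_t^\infty(Q+\Lambda)\,dv$. Since $|\Lambda|\le b/2+\Lambda^2/(2b)$, with $0/0=0$, the inequality holds for

$$U=\int_0^\infty\Big(|Q|+\frac{\Lambda^2}{2b}\Big)dv.$$

Condition on the design. The mean of $\Lambda^2/(2b)$ is at most $2\sigma^2\max_ia_i/n$. Next, $nQ$ is the centred quadratic form in $\varepsilon$ with matrix $H=\sum a_iu_iu_i^\top$. Its variance is

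$$\sum_jH_{jj}^2\operatorname{Var}(\varepsilon_j^2)+2\sigma^4\sum_{j\ne l}H_{jl}^2\lesssim|a|_2^2.$$

Hence $\mathbb EU\lesssim n^{-1}\int_0^\infty\mathbb E|a(v)|_2\,dv$. By (1), $a_i\lesssim\hat\mu_i$ and $a_i\lesssim v^{-1-\theta}(1\wedge v\hat\mu_i)$. So (3) gives $\mathbb E|a(v)|_2\lesssim\min(1,v^{-1-\theta+s/2})$, which is integrable. ∎

### 3.4 Proof of Theorem 3.1

Let $(\mu_j,\varphi_j)$ be a complete eigensystem of $\Sigma$. Set

$$T=n^{1/(2\nu+s)},\qquad\lambda=1/T,\qquad\Delta=\|(\Sigma-\Sigma_n)(\Sigma+\lambda)^{-1/2}\|_{\rm HS}.$$

*A good event.* Jensen's inequality, applied twice to the concave function $\phi(x)=x/(x+u)$, gives

$$\mathbb E\operatorname{tr}\phi(\Sigma_n)\le\sum_j\mathbb E\,\phi(\langle\varphi_j,\Sigma_n\varphi_j\rangle)\le\mathcal N(u).$$

Since $\phi\ge1/2$ on $[u,\infty)$ and $\hat\mu_1\le1$, (P) follows. By (3), $\mathbb E\Xi_a\lesssim T^s/n=\lambda^{2\nu}$ for $a>s$. By independence,

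$$\mathbb E\Delta^2\le n^{-1}\mathbb E\big[\|\mathbb K_x\|^2\|(\Sigma+\lambda)^{-1/2}\mathbb K_x\|^2\big]\le\mathcal N(\lambda)/n\le D^2\lambda^{2\nu}.$$

Markov's inequality now gives an event of probability at least $1-\delta$ on which $\Delta^2+\Xi_1\lesssim\lambda^{2\nu}$. We include in it $\Xi_\theta\lesssim\lambda^{2\nu}$ in case (a), and $U\lesssim1/n$ in case (b). We work on this event.

*Change of operator.* We claim that

$$\|(\Sigma_n+\lambda)^{-a}(\Sigma+\lambda)^a\|_{\rm op}\lesssim1\qquad\text{for }0\le a\le\nu.\tag{6}$$

Complete $(e_i)$ to an eigenbasis of $\Sigma_n$. Write $x=\hat\mu_i+\lambda$, $y=\mu_j+\lambda$ and $m=\max(x,y)\le2$. In the bases $(e_i)$ and $(\varphi_j)$, the operator in (6) minus the identity has entries $((y/x)^a-1)\langle e_i,\varphi_j\rangle$. The operator defining $\Delta$ has entries $(y-x)y^{-1/2}\langle e_i,\varphi_j\rangle$.

From $|y^a-x^a|\le(\nu+1)m^{a-1}|y-x|$ we get

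$$|(y/x)^a-1|\le(\nu+1)\Big(\frac mx\Big)^\nu\frac{|y-x|}m\le(\nu+1)\Big(\frac2\lambda\Big)^\nu\frac{|y-x|}{\sqrt y}.$$

Summing squares bounds the left side of (6) by $1+(\nu+1)(2/\lambda)^\nu\Delta\lesssim1$, as claimed.

Taking $a=1/2$ in (6) gives $\|f\|_{L_2}\lesssim\|(\Sigma_n+\lambda)^{1/2}f\|$ for every $f\in\mathcal H$. Taking $a=\nu-1/2$ gives $f^*=(\Sigma_n+\lambda)^{\nu-1/2}w'$ with $\|w'\|\lesssim1$. Therefore

$$\|(\Sigma_n+\lambda)^{1/2}\Pi f^*\|^2\lesssim\lambda^{2\nu},\qquad B^2_{\theta,T}\lesssim\max_i(\hat\mu_i+\lambda)^{2\nu+\theta}q_i(T)^2\lesssim\lambda^{2\nu+\theta}.$$

The last step uses $q_i(T)\le e^{-\alpha T\hat\mu_i}$ for GD, and $2\nu+\theta\le2$ for KRR.

*Stopping.* In case (a), (2) gives $R_{\theta,T}\lesssim B^2_{\theta,T}+\lambda^\theta\Xi_\theta\lesssim\lambda^{2\nu+\theta}$. The threshold is $A\lambda^{2\nu+\theta}$. So $\tau\le T$ once $A\ge A_0$, and $R_{\theta,\tau}\le A\lambda^{2\nu+\theta}$.

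In case (b), $\lambda^{2\nu+s}=1/n$, and Lemma 3.4 gives $R_{s,T}-\beta_{s,T}\le\frac32B^2_{s,T}+U\lesssim1/n$. So again $\tau\le T$ once $A\ge A_0$. The same lemma gives $B^2_{s,\tau}\le2A/n+2U\lesssim\lambda^{2\nu+s}$.

In both cases, all three terms in Lemma 3.3 with $t=\tau$ and $\eta=\lambda$ are $\lesssim\lambda^{2\nu}$. ∎

### 3.5 Proof of Theorem 3.2

Both rules stop when $R_{\theta,t}-\beta_{\theta,t}\le\kappa_t$, where $\kappa_t$ is $V_{\theta,t}$ or $A/n$. In either case $\kappa_t$ is continuous and non-decreasing. Condition (P) holds, so Lemma 3.4 gives

$$B^2_{\theta,\tau}\le2\kappa_\tau+2U.\tag{7}$$

Put $\ell=\log(en)$ for $\hat t$ with $\theta=s$, and $\ell=1$ otherwise. For $t\ge1$ let $k=\min(t^s,r)$. Splitting the sums at $i=k$ and using $\hat\mu_i\asymp i^{-1/s}$, we obtain

$$nV_t\asymp k,\qquad d_a(t)\lesssim k\ \ (a>s),\qquad k^{1-\theta/s}\lesssim n\kappa_t\lesssim\ell\,k^{1-\theta/s}.\tag{8}$$

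In particular, $h(t)=t^\theta\kappa_t$ satisfies $nh(t)\gtrsim\max(k,t^\theta)$.

Since $\bar B_t$ is non-increasing and $V_1\lesssim1/n$, it suffices to bound the risk by a multiple of $\ell(\bar B_{t_0}^2+V_{t_0})$ for each $t_0\ge1$. If $t_0^s>r$, use

$$\|f^\tau-f^*\|_n^2\le2\sum\xi_i^2+2\hat\mu_r^{-\theta}B^2_{\theta,\tau}.$$

By (7) and (8), the expectation is $\lesssim\ell r/n\lesssim\ell V_{t_0}$.

Now let $t_0^s\le r$, and define $T=\inf\{t\ge t_0:4B^2_{\theta,t}\le\kappa_t\}$. If $T=t_0$, then $h(T)\lesssim\ell V_{t_0}$ by (8). Otherwise $h(T)=4T^\theta B^2_{\theta,T}\lesssim\bar B_{t_0}^2$ by (2). It thus remains to bound the risk by a multiple of $h(T)+\bar B_{t_0}^2$.

*The rule does not stop much later than $T$.* For $G\sim N(m,1)$ and $0\le\omega\le1/4$,

$$\log\mathbb Ee^{\omega(G^2-1)}=\frac{\omega m^2}{1-2\omega}-\omega-\frac12\log(1-2\omega)\le2\omega m^2+2\omega^2.$$

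Fix $t\ge T$. Apply this to the independent variables $G_i=\sqrt n\,z_i/\sigma$, with weights $\omega_i=c_0(t\hat\mu_i)^\theta q_i(t)^2$. By (2), these weights are at most $1/4$ for a small constant $c_0$.

The event $\tau>t$ forces $\sum\omega_i(G_i^2-1)>c_0nh(t)/\sigma^2$. Since $4B^2_{\theta,t}\le\kappa_t$, Chernoff's bound gives

$$\mathbb P(\tau>t)\le\exp\Big(-\frac{c_0nh(t)}{2\sigma^2}+C'c_0^2\,d_{2\theta}(t)\Big).$$

Here $d_{2\theta}(t)\lesssim k\lesssim nh(t)$, because $2\theta>s$. For $c_0$ small enough we get $\mathbb P(\tau>t)\le e^{-ct^\theta}$ with a constant $c>0$. As $T\ge1$, it follows that $\mathbb E(1+\tau/T)^4\lesssim1$.

*The three error terms.* Apply Lemma 3.3 with $t=\tau$ and $\eta=0$.

- We have $B^2_{\theta,\tau}\le2\kappa_T+2U$, by (7) if $\tau\le T$ and by monotonicity if $\tau>T$. So the first term has mean $\lesssim h(T)+T^\theta/n\lesssim h(T)$.
- The second term is $\sum_{T\hat\mu_i<1}g_i^2\lesssim B_T^2\le\bar B_{t_0}^2$.
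- By Cauchy–Schwarz, the third has mean $\lesssim(\mathbb E\Xi_1^2)^{1/2}\lesssim d_1(T)/n\lesssim h(T)$.

This proves (4). For GD, $q_i(2t)=q_i(t)^2$ gives $\bar B_{2t}^2\le B_t^2$ and $V_{2t}\le4V_t$, which proves (5). ∎

## 4 Counterexamples

Take $\mathcal X=\{1,2,\dots\}$ and $\mathbb K(x,x')=\mathbf 1\{x=x'\}$, so that $\mathcal H=\ell^2$. Let $\pi_j=j^{-1/s}/\zeta(1/s)$. We index the eigenvalues by the design points. A point $j$ observed $m_j>0$ times gives

$$\hat\mu_j=m_j/n,\qquad g_j=\sqrt{\hat\mu_j}\,f^*(j),\qquad f^t(j)=\gamma_j(t)z_j/\sqrt{\hat\mu_j}.$$

Given the design, the $\xi_j$ are independent. In this section constants may depend on $f^*$.

**Proposition 4.1.** *Draw the design from $\pi$, let the $\varepsilon_j$ be independent uniform signs, and let $f^*=\mathbf 1_{\{1\}}$. Fix $\nu\ge1/2$ and $A>0$. Suppose that either*

*(i) $\theta=s$, with either filter; or*

*(ii) the filter is KRR and $2\nu+\theta>2$.*

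*Then $n^{\nu/(2\nu+s)}\|f^{\hat t_o}-f^*\|_{L_2}\to\infty$ in probability.*

The hypotheses of [1, Theorem 3.2] hold here. Indeed $|y|\le2$, the eigenvalues of $\Sigma$ are the $\pi_j$, and the eigenfunction $f^*$ satisfies every source condition. With the exponent as printed, the rule stops at $0$ for large $n$ and also fails.

*Proof.* Choose $s/(2\nu+s)<b<b'<s$. In case (ii), require also $2b/s<(2\nu+\theta)/(2\nu+s)$. Put $k=n^b$ and $T=k^{1/s}$. The assertions below hold with probability tending to one.

The binomial Chernoff bound and a union bound give $\hat\mu_j\asymp j^{-1/s}$ for all $j\le n^{b'}$. Given the design, each $n\xi_j^2$ has mean $1$ and variance at most $2$. Also $z_j=\xi_j$ for $j\ge2$.

In case (i), Chebyshev's inequality gives

$$nR_{s,T}\gtrsim\sum_{k<j\le n^{b'}}n\xi_j^2/j\gtrsim\log n.$$

In case (ii), the first coordinate alone gives $R_{\theta,T}\gtrsim T^{-2}$. Either way $R_{\theta,T}$ exceeds the threshold, so $\hat t_o\ge T$. Hence

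$$\|f^{\hat t_o}-f^*\|_{L_2}^2\gtrsim\sum_{2\le j\le k}\xi_j^2\gtrsim n^{b-1}.$$

Finally, $b-1>-2\nu/(2\nu+s)$. ∎

Next fix the design: take $m_j=\lfloor n\pi_j\rfloor$ for $j\ge2$, and put the remaining observations at $1$. Then $r\asymp n^s$ and $\hat\mu_j\asymp j^{-1/s}$ for $j\le r$. Let the noise be standard Gaussian, and let $\varrho_n(\tau)$ be the risk of $f^\tau$ divided by $\inf_t(B_t^2+V_t)+1/n$. Inequality (5) says that $\varrho_n(\tau)$ is bounded.

**Proposition 4.2.** *In this setting the following hold for large $n$.*

*(i) For GD with $\theta=s$ and $f^*(j)=j^{-a}$, $a\ge1$, we have $\varrho_n(\hat t)\gtrsim(\log n)^{p/(p+1)}$, where $p=2a-1+1/s$.*

*(ii) For KRR with $s/2<\theta\le s$ and $f^*=\mathbf 1_{\{1\}}$, $\varrho_n(\hat t)$ is at least a positive power of $n$. The same is true of $\varrho_n(\tilde t)$.*

*Proof.* (i) Here $g_j^2\asymp j^{-p-1}$. For $2\le k=t^s\le r/2$, splitting the sums at $j=k$ gives

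$$B_t^2\asymp k^{-p},\qquad V_t\asymp k/n,\qquad B^2_{s,t}\lesssim k^{-p-1},\qquad V_{s,t}\gtrsim(\log k)/n.$$

Since $1/(p+1)<s$, the oracle risk is $\lesssim n^{-p/(p+1)}$.

Take $k=T^s=C_1(n/\log n)^{1/(p+1)}$, with $C_1$ so large that $2B^2_{s,T}\le V_{s,T}$. As $\mathbb EU=o(V_{s,T})$, Lemma 3.4 shows that $\hat t\le T$ with probability tending to one. On that event,

$$\|f^{\hat t}-f^*\|_n\ge B_T-\Big(\sum\gamma_j(T)^2\xi_j^2\Big)^{1/2}.$$

The last sum has mean $V_T=o(B_T^2)$. So the risk is $\gtrsim B_T^2\asymp(\log n/n)^{p/(p+1)}$.

(ii) Now $B_t^2\asymp B^2_{\theta,t}\asymp(1+t)^{-2}$, so the oracle risk is $\lesssim n^{-2/(2+s)}$. Choose $s/(2+s)<b<s/(2+s-\theta)$ and $T=n^{b/s}$. By (8), $\kappa_T+\mathbb EU=o(T^{-2})$.

If $\tau\le T$, then (7) forces $T^{-2}\lesssim\kappa_T+U$, an event whose probability tends to zero. So with probability tending to one, $\tau>T$ and the squared error is $\gtrsim\sum_{2\le j\le n^b}\xi_j^2\gtrsim n^{b-1}$. Finally, $b-1>-2/(2+s)$. ∎

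Since $a$ is arbitrary, part (i) shows that the factor $\log(en)$ in Theorem 3.2 cannot be replaced by a smaller power of the logarithm. Part (ii) shows that $\bar B_t$ cannot be replaced by $B_t$ for KRR.

## 5 Conclusion

At $\theta=s$ the two thresholds of [1] fail in opposite directions. The threshold of $\hat t_o$ omits a noise term of order $(\log n)/n$, so the rule stops too late. The threshold of $\hat t$ contains a variance term that is too large by a logarithm, so the rule stops too early. Moving $\theta$, or using $\tilde t$, restores both conclusions for gradient descent under the assumptions of Section 3.2. For ridge regression it restores them up to saturation.

Some limitations remain. The constant $A_0$ depends on unknown parameters, as in [1], and our constants grow polynomially in $1/\delta$. The oracle inequality uses Gaussian noise and two-sided decay of the Gram eigenvalues.
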